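# How Much Can Intake Data Improve Treatment Assignment? Minimax Regret Exponents for Smooth Effects with Regular Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Under ignorability and full mediation, the effect of assigning a treatment is the product of its effect on intake, $\Delta_A$, and the effect of intake on the outcome, $\Delta_Y$. Chen, Chang and Wiens (2025) show that using intake lowers estimation variance when this product is small. We determine how much it can improve decisions.

We assume $d\ge2$ periodic covariates, Hölder smoothness $s>1$, and a known covariate density and propensity score. We also assume that $\Delta_Y$ has uniformly nondegenerate zeros, and the same of $\Delta_A$ under two-sided non-adherence. With intake, the minimax regret is $n^{-2s/(2s+d)}$ up to logarithms, however rare adherence is. Without intake, the exponents under one-sided and two-sided non-adherence are

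$$
\min\Big\{\frac{2s}{2s+d},\ \frac{s+2}{2s+3+\frac{d-1}{s}},\ \frac12\Big\}
\quad\text{and}\quad
\min\Big\{\frac{2s}{2s+d},\ \frac{3}{4+\frac{2}{s+1}+\frac{d-1}{s}}\Big\}.
$$

Intake therefore improves the exponent exactly when $d<2s+2-2/s$ and $d<2s+2-4/(s+1)$, respectively.

**Data and Code Availability.** No data or code were used.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1. Introduction

We study whom to assign a treatment when individuals may not take it. The best policy assigns treatment where the conditional average treatment effect of the assignment (CATEA) is positive.

Standard backdoor adjustment (SBD) estimates the CATEA without intake data. Conditional front-door adjustment (CFD) uses intake to estimate its two factors separately. Chen et al. (2025) show that, within a single covariate stratum, CFD has lower asymptotic variance when the CATEA is small. They suggest that better treatment recommendations may follow.

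Decisions are hard precisely where the CATEA is small, so the gain could be large. However, mistakes there are also cheap. Moreover, a learner who never sees intake still knows that the CATEA is a product and can exploit this. Comparing two particular estimators cannot settle what intake data are worth.

We therefore compare the best learner that sees intake with the best learner that does not. For the smooth models of Section 3, our contributions are:

- lower bounds showing that, without intake, no amount of smoothness gives regret below $n^{-1/2}$ (one-sided) or $n^{-3/4}$ (two-sided);
- a CFD-type learner with regret $n^{-2s/(2s+d)}$, up to logarithms, that needs no lower bound on adherence;
- intake-free learners that match our lower bounds up to logarithms when the covariate density and propensity score are known.

## 2. Related Work

Rahier et al. (2021) use the product decomposition to reduce variance under one-sided non-adherence, and Gupta et al. (2021) compare adjustments in linear Gaussian models. Like Chen et al. (2025), they study effect estimation. Zhou (2023) studies optimal and fair encouragement policies. To our knowledge, minimax regret with and without intake has not been compared in nonparametric models.

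The closest rate results come from classification and policy learning. If an $s$-smooth effect $\Phi$ satisfies $P(0<|\Phi(X)|\le u)\lesssim u^\alpha$, plug-in rules have regret exponent $s(1+\alpha)/(2s+d)$ (Audibert and Tsybakov, 2007; see also Luedtke and Chambaz, 2020). Our CATEA is only guaranteed $\alpha=0$ in the one-sided model and $\alpha=1/2$ in the two-sided model. This gives exponents $s/(2s+d)$ and $3s/(4s+2d)$, and our intake-free learners strictly improve both. Empirical welfare maximization over smooth boundaries already gives $n^{-1/2}$ when $s>d-1$ (Mammen and Tsybakov, 1999; Kitagawa and Tetenov, 2018). We use it as one stage of a learner.

Our lower bounds use Assouad's method (Tsybakov, 2009). Fitting under multiscale residual constraints follows Nemirovski (2000) and Davies and Kovac (2001). Our two-sided construction resembles the merging of two mixture components, whose separation is estimable only at rate $n^{-1/4}$ (Chen, 1995). The new ingredient is an exact account of how far one smooth factor can conceal a change in the other.

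## 3. Background

### 3.1 Problem setup

We observe $n$ independent copies of $(X,T,A,Y)$, with binary assignment $T$, binary intake $A$, and outcome $Y\in[0,1]$. To avoid edge effects, $X$ lies on the torus $[0,1)^d$, with $d\ge2$. For a fixed $\kappa\in(0,1/2]$, its density satisfies $\kappa\le p\le1/\kappa$, and the propensity score satisfies $\kappa\le\pi\le1-\kappa$.

We assume ignorability and full mediation, as Chen et al. (2025) do. Write

$$
q_t(x)=P(A=1\mid T=t,X=x),\qquad \mu_a(x)=\mathbb E[Y\mid A=a,T,X=x],
$$

where $\mu_a$ does not depend on $T$. The CATEA is $\Phi=\Delta_A\Delta_Y$, with $\Delta_A=q_1-q_0$ and $\Delta_Y=\mu_1-\mu_0$. A policy $\tau$ with values in $\{0,1\}$ has regret

$$
R(\tau)=\mathbb E\big[\,|\Phi(X)|\,\mathbf 1\{\tau(X)\ne\mathbf 1[\Phi(X)>0]\}\big].
$$

### 3.2 Non-adherence settings

Fix $s>1$ and let $k=\lceil s\rceil-1$. The norm $\|F\|_s$ is the largest of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. We assume $\|q_t\|_s,\|\mu_a\|_s\le L$.

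A function $G$ with $|G|\le1$ and $\|G\|_s\le2L$ is *regular* if $|G|+\|\nabla G\|\ge c_0$ everywhere. We consider two classes:

- **One-sided, $\mathcal P_{\rm os}$:** $q_0\equiv0$ and $\Delta_Y$ is regular. Adherence $q_1$ may be arbitrarily small.
- **Two-sided, $\mathcal P_{\rm ts}$:** both $\Delta_A$ and $\Delta_Y$ are regular. Either may change sign.

Throughout, $L$ is a sufficiently large constant and $c_0$ a sufficiently small one, given $s$ and $d$.

### 3.3 SBD-based and CFD-based approaches

Let $\mathcal R^-_n(\mathcal P)$ be the minimax expected regret over all learners that see only $(X,T,Y)$. These include every implementation of SBD. Let $\mathcal R^+_n(\mathcal P)$ be the same for learners that also see $A$, which include every implementation of CFD. Learners of both kinds are given $p$ and $\pi$.

## 4. Theoretical Analysis

### 4.1 Setup

Let $\beta=(d-1)/s$, and define

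$$
\theta_0=\frac{2s}{2s+d},\qquad
\theta_1=\frac{s+2}{2s+3+\beta},\qquad
\theta_2=\frac{3}{4+\frac2{s+1}+\beta}.
$$

Set $\theta_{\rm os}=\min\{\theta_0,\theta_1,1/2\}$ and $\theta_{\rm ts}=\min\{\theta_0,\theta_2\}$. Implied constants depend only on $(d,s,L,c_0,\kappa)$, and $n$ is sufficiently large.

### 4.2 Regret Bounds

**Proposition 1 (lower bounds without intake).**

$$
\mathcal R^-_n(\mathcal P_{\rm os})\gtrsim n^{-\theta_{\rm os}},\qquad
\mathcal R^-_n(\mathcal P_{\rm ts})\gtrsim n^{-\theta_{\rm ts}}.
$$

*These hold even for uniform covariates and $\pi\equiv1/2$.*

**Proposition 2 (with intake).** *For either class $\mathcal P$,*

$$
n^{-\theta_0}\lesssim\mathcal R_n^+(\mathcal P)\lesssim n^{-\theta_0}\log^2n.
$$

*The upper bound does not require knowledge of $p$ or $\pi$.*

**Proposition 3 (upper bounds without intake).** *With $p$ and $\pi$ known,*

$$
\mathcal R^-_n(\mathcal P_{\rm os})\lesssim n^{-\theta_{\rm os}}\log^2n,\qquad
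\mathcal R^-_n(\mathcal P_{\rm ts})\lesssim n^{-\theta_{\rm ts}}\log^2n.
$$

The lower bounds are proved in Appendix B, and the upper bounds in Appendices C and D.

### 4.3 Analytical Comparison

Comparing exponents shows that **intake gives a polynomial improvement exactly when $d<2s+2-2/s$ (one-sided) or $d<2s+2-4/(s+1)$ (two-sided).** The one-sided problem has three regimes:

$$
\theta_{\rm os}=\begin{cases}1/2,&d\le s+1,\\ \theta_1,&s+1<d<2s+2-2/s,\\ \theta_0,&d\ge2s+2-2/s.\end{cases}
$$

For intuition, move the zero set of $\Delta_Y$ by $e$ in a region where $|\Delta_A|\approx\delta$. Missing the move costs $e^2\delta$ per unit of boundary area. Smoothness spreads the change over a layer of thickness $e^{1/s}$. When intake is hidden, a change in $\Delta_A$ can cancel it outside a layer of thickness $\max\{e,(e\delta)^{1/(s+1)}\}$, which can be much thinner.

The exponent $\theta_1$ comes from rare adherence, with $\delta=e^s$. The exponent $\theta_2$ comes from two nearly coincident boundaries, with $\delta=e$. This describes a population in which assignment raises intake almost exactly where intake helps.

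### 4.4 Numerical Comparison

The table lists regret exponents. Larger values are better.

| $(s,d)$ | With intake | Without, one-sided | Without, two-sided |
|---|---|---|---|
| $(2,2)$ | 0.667 | 0.500 | 0.581 |
| $(2,4)$ | 0.500 | 0.471 | 0.486 |
| $(2,5)$ | 0.444 | 0.444 | 0.444 |
| $(4,2)$ | 0.800 | 0.500 | 0.645 |
| $(4,6)$ | 0.571 | 0.490 | 0.531 |
| $s\to\infty$, $d$ fixed | 1 | 1/2 | 3/4 |

### 4.5 Limits of CFD

At or above the two thresholds, no use of intake improves worst-case regret by more than logarithmic factors.

Below them, the improvement is invisible in worst-case root mean squared CATEA error. That error has minimax order $n^{-s/(2s+d)}$ with or without intake. Kernel smoothing of inverse-probability-weighted outcomes attains it, and the usual regression lower bound applies with $\Delta_A$ constant and $\Delta_Y$ bounded away from zero.

## 5. Attaining the Bounds

Let $\sigma^2=(\log n)/n$, and write $|D|$ for volume. A *patch* is a set of diameter at most $1/2$ defined, in local coordinates, by at most $2d+4$ polynomial inequalities of degree at most $k$. Patches form a VC class.

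Each learner below picks a fit satisfying finitely many constraints with a large constant $C$. For measurability, it picks from a countable dense subset of the model. If no fit exists, it returns any policy.

### 5.1 With intake

Fit $q_t$ on the records with $T=t$, and $\mu_a$ on those with $A=a$. In each regression, choose a $[0,1]$-valued function of norm at most $L$ such that, for every patch $D$,

$$
|\text{sum of residuals in }D|\le C\sqrt{N(D)\log n}.\tag{1}
$$

Here $N(D)$ counts that regression's records in $D$. Assign treatment where $\tilde\Delta_Y>0$ (one-sided) or $\tilde\Delta_A\tilde\Delta_Y>0$ (two-sided).

### 5.2 Without intake

The bounded variable

$$
W=\frac{(T-\pi(X))\,Y}{\pi(X)(1-\pi(X))\,p(X)}
$$

satisfies $\mathbb E[W\psi(X)]=\int\Phi\psi$. Let $K$ be a bounded, even kernel on the unit ball that reproduces polynomials of degree $2k$, and let $K_b=b^{-d}K(\cdot/b)$. Define

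$$
\psi_{D,b}=\mathbf 1_D*K_b,\qquad m_b(D)=b^{-d}\sup_x|D\cap B(x,b)|.
$$

Take a net of patches with accuracy $n^{-3d-4}$ in volume of symmetric difference. By the covering bound for VC classes (Dudley, 1978), it can have size $n^{O(1)}$. Choose a model in the class whose CATEA $\tilde\Phi=\tilde\Delta_A\tilde\Delta_Y$ satisfies

$$
\Big|\frac1n\sum_iW_i\psi_{D,b}(X_i)-\int\tilde\Phi\,\psi_{D,b}\Big|
\le C\Big(\sigma\sqrt{m_b(D)|D|}+\sigma^2m_b(D)\Big)\tag{2}
$$

for all $D$ in the net and all dyadic $b\in[1/n,1/4]$.

In the two-sided class, assign treatment where $\tilde\Phi>0$. In the one-sided class, compute the fit on half the data. Then use the other half to correct $\mathbf 1\{\tilde\Delta_Y>0\}$ by empirical welfare maximization, as specified in Appendix D.3.

## 6. Conclusion

For smooth effects with regular boundaries, we found the minimax regret exponents with and without intake. Intake helps polynomially below an explicit dimension, slightly less than $2s+2$. From that dimension on, knowing that the CATEA is a product suffices to recover the same exponent.

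**Limitations.** Our bounds leave logarithmic gaps, and the learners use the class constants. We do not claim that they are computationally efficient. Proposition 3 needs known $p$ and $\pi$. When these are unknown, the improvement below the thresholds still holds, but we do not rule out an improvement above them.

## Appendix A. Preliminary Facts

Write $f=\Delta_A$ and $g=\Delta_Y$. Tildes denote fitted functions. Since $p\asymp1$, we compute regret under Lebesgue measure. Bandwidths are rounded down to powers of two, and grid sides to reciprocals of integers. Events of probability $O(1/n)$ contribute negligibly.

**(F1) Taylor approximation.** If $\|F\|_s\lesssim1$, then on a ball of radius $O(h)$, $F$ is within $O(h^s)$ of its degree-$k$ Taylor polynomial.

**(F2) Regular functions.** If $G$ is regular and $|G(x)|\le c_0/2$, its derivative in the direction of $\nabla G(x)$ is at least $c_0/4$ on a ball of fixed radius. This follows from Hölder continuity of the gradient. Slicing in that direction, and covering larger sets by such balls, gives

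$$
|B(x,\ell)\cap\{|G|\le u\}|\lesssim u\ell^{d-1},\qquad |\{|G|\le u\}|\lesssim u
$$

for every ball $B(x,\ell)$. If $u\lesssim h$, only $O(h^{1-d})$ grid cubes of side $h$ meet $\{|G|\le u\}$, because they all lie in $\{|G|\lesssim h\}$.

**(F3) Polynomials.** Given two polynomials of degree at most $k$ on a cube or ball, there is a subcube or subball of proportional size on which each is, in absolute value, at least a constant times its sup norm. Indeed, after rescaling, compactness gives $\|PQ\|_\infty\gtrsim\|P\|_\infty\|Q\|_\infty$, and gradients are bounded by a constant times the sup norm.

**(F4) Averaging.** Let $\|F\|_s\lesssim1$ and $S\subset\{|G|\le u\}$, with $G$ regular. Suppose that for each $x\in S$, the set $V\cap B(x,w)$ contains a ball $B_x$ of radius $\gtrsim w$. Then

$$
\int_S|F|\lesssim\frac uw\int_V|F|+uw^s.
$$

By (F1) and equivalence of norms on polynomials, $|F(x)|\lesssim w^{-d}\int_{B_x}|F|+w^s$. Enlarge $B_x$ to $V\cap B(x,w)$, integrate over $S$, and apply Fubini's theorem and (F2).

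**(F5) Smoothing a product.**

$$
|(fg)*K_b(x)-f(x)g(x)|\lesssim(|f(x)|+|g(x)|+b)\,b^s.
$$

If $P,Q$ are the Taylor polynomials of $f,g$ at $x$, the kernel reproduces $PQ$. The remainder $(f-P)g+P(g-Q)$ obeys the stated bound on $B(x,b)$.

## Appendix B. Lower Bounds

Take $X$ uniform, $\pi=1/2$, and $Y$ binary. Given $(f,g)$, use the following models:

- One-sided: $q_t=tf$ and $\mu_a=\frac12+ag$, so $\mathbb E[Y\mid T,X]=\frac12+T\Phi$.
- Two-sided: $q_t=\frac12+(t-\frac12)f$ and $\mu_a=\frac12+(a-\frac12)g$, so $\mathbb E[Y\mid T,X]=\frac12+(T-\frac12)\Phi$.

All outcome means below lie in $[1/8,7/8]$. Without intake, the Kullback–Leibler divergence between two sample laws is therefore $O(n\int(\Phi-\Phi')^2)$.

### B.1 Common construction

Write $x=(z,y)$, with $z$ the first coordinate. Fix a smooth periodic $g_0(z)$ that equals $z$ near zero and satisfies $|g_0|\le1/4$ and $|g_0|+|g_0'|\ge2c_0$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$.

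For small $e$, let $h=e^{1/s}$. Place $N\asymp h^{1-d}$ disjoint cubes of side $2h$, with centers $y^j$, in the $y$-coordinates. For $\omega\in\{0,1\}^N$, set

$$
B_j(y)=\prod_i\chi\Big(\frac{y_i-y^j_i}{h}\Big),\qquad
\eta=e\,\chi(z/h)\sum_j\omega_jB_j(y),\qquad g=g_0-\eta.
$$

If all derivatives of order $j\le k+1$ of a function are $O(H\ell^{-j})$, with $\ell\le1$, then its $s$-norm is $O(H\ell^{-s})$. Thus $\|\eta\|_s\lesssim1$. The $C^1$ norm of $\eta$ is $O(e/h)\to0$, so $g$ is regular.

If $4e\le b\le h$, then on $\{b/2\le|z|\le h\}$ we have $|g|\ge b/4$ and $|\partial^jg|\lesssim b^{1-j}$ for $j\ge1$. Hence, on that set,

$$
|\partial^j(1/g)|\lesssim b^{-1-j}.\tag{3}
$$

Let $S_j=\{e/3\le z\le2e/3,\ B_j(y)=1\}$, so $\sum_j|S_j|\asymp e$. In each construction below, $|\Phi|\ge v$ on $S_j$ for some $v$, and flipping $\omega_j$ reverses the sign of $\Phi$ there. We choose $e$ so that a flip has divergence at most $1/2$. By Pinsker's inequality, the two probabilities of misassigning any $x\in S_j$ then sum to at least $1/2$. Averaging over $\omega$ gives regret $\gtrsim ve$.

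### B.2 The exponent $\theta_0$

Take $f\equiv1/4$, in either class. Even with intake observed, a flip has divergence $O(ne^2h^d)$. Here $v\asymp e$. Taking $e$ to be a small multiple of $n^{-s/(2s+d)}$ gives $\mathcal R_n^-\ge\mathcal R_n^+\gtrsim n^{-\theta_0}$.

### B.3 One-sided non-adherence

Take $b=4e$, $\delta=e^s$, and

$$
f=\delta\Big(1+\big(1-\chi(z/b)\big)\frac{\eta}{g}\Big),
\qquad\text{so that}\qquad \Phi=\delta g_0-\delta\,\chi(z/b)\,\eta.
$$

The correction term is taken to be zero outside $\{b/2\le|z|\le h\}$. On that set $|\eta/g|\le1$, so $0\le f\le2\delta$. By (3), $\|f\|_s\lesssim\delta b^{-s}\lesssim1$.

A flip has divergence $O(n(\delta e)^2bh^{d-1})=O(ne^{2s+3+\beta})$. On $S_j$ we have $\Phi=\delta(z-e\omega_j)$, so $v\asymp e^{s+1}$. The regret is therefore $\gtrsim e^{s+2}\asymp n^{-\theta_1}$.

For the exponent $1/2$, compare $g\equiv1/4$ with $g\equiv-1/4$, taking $f\equiv cn^{-1/2}$ for small $c$. The divergence is $O(c^2)$ and the optimal policies are opposite everywhere. The regret is $\gtrsim n^{-1/2}$.

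### B.4 Two-sided non-adherence

Take $b=e^{2/(s+1)}$, which lies in $[4e,h]$ for small $e$ because $s>1$. Set

$$
f=g_0+\eta+\big(1-\chi(z/b)\big)\frac{\eta^2}{g},
\qquad\text{so that}\qquad \Phi=g_0^2-\chi(z/b)\,\eta^2.
$$

By (3), the last term of $f$ has $s$-norm $O(e^2b^{-s-1})=O(1)$ and $C^1$ norm $O(e^2/b^2)\to0$. Thus $f$ is regular.

A flip has divergence $O(ne^4bh^{d-1})=O(ne^{4+2/(s+1)+\beta})$. On $S_j$ we have $\Phi=z^2-e^2\omega_j$, so $v\asymp e^2$. The regret is $\gtrsim e^3\asymp n^{-\theta_2}$. This proves Proposition 1 and the lower bound in Proposition 2. ∎

## Appendix C. Upper Bound with Intake

Consider one of the four regressions. Let $J$ indicate membership in its subsample, and let $H$ be the fitted function minus the true one. Put $(F,G)=(f,g)$ for an outcome regression and $(F,G)=(g,f)$ for an intake regression. In both cases, $P(J=1\mid X)\ge\kappa|F(X)|$.

We use two events, each of probability at least $1-1/n$:

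- Conditionally on the subsample covariates, Sauer's lemma and Hoeffding's inequality show that the truth satisfies (1) with $C/2$.
- The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) gives $P(J=1,X\in D)\le2N(D)/n+O(\sigma^2)$ for all patches.

If $H\ge u$ throughout a patch $D$, or $H\le-u$ throughout, then (1) forces $N(D)\lesssim u^{-2}\log n$. For $u\le1$, this yields

$$
\int_D|F|\lesssim\sigma^2/u^2.\tag{4}
$$

A costly misassignment requires $|G|\le2|H|$ for one of the regressions whose $G$ is regular. It therefore suffices to bound $\int|FG|\,\mathbf 1\{|G|\le2|H|\}$.

Let $r=\sigma^{2s/(2s+d)}$. The region $|G|\le2r$ contributes $O(r^2)$. For dyadic $u\in[r,1]$ and a small constant $\varepsilon$, put

$$
S_u=\{u/2<|G|\le u,\ |H|>u/4\},\qquad h=(\varepsilon u)^{1/s},\qquad w=\min\{h,(r/u)^{2/s}\}.
$$

By (F1) and (F3), each $B(x,w)$ with $x\in S_u$ contains a ball of radius $\gtrsim w$ on which $|H|\ge3cu$. The constant $c>0$ does not depend on $\varepsilon$. Let $V$ be the union of these balls.

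By (F2), $V$ meets $O(h^{1-d})$ grid cubes of side $h$. In each, a Taylor polynomial $P$ is within $cu$ of $H$. The two patches $\{P\ge2cu\}$ and $\{P\le-2cu\}$ cover $V$ there, and (4) applies to both. Hence $\int_V|F|\lesssim h^{1-d}\sigma^2/u^2$.

Now (F4) and $\sigma^2=r^{2+d/s}$ give

$$
\int_{S_u}|FG|\lesssim\frac{\sigma^2h^{1-d}}{w}+u^2w^s
\lesssim r^2\Big[(r/u)^{d/s}+(r/u)^{(d-2)/s}u^{1/s}+1\Big]\lesssim r^2.
$$

The last step uses $d\ge2$. Summing over $u$ gives regret $O(r^2\log n)$ and completes Proposition 2. ∎

## Appendix D. Upper Bounds without Intake

### D.1 Two common tools

We have $\|\psi_{D,b}\|_\infty\lesssim m_b(D)$ and $\|\psi_{D,b}\|_1\lesssim|D|$. By Bernstein's inequality and a union bound, the truth satisfies (2) with $C/2$, with probability at least $1-1/n$. We work on this event and write $E=\Phi-\tilde\Phi$.

For $D$ in the net, $|\int_DE*K_b|$ is at most twice the right side of (2). It is also $O(|D|)$. Since $\min\{|D|,\sigma^2m\}\le\sigma\sqrt{m|D|}$, the second term of (2) can be dropped. Passing from the net to any patch changes $|D|$ by at most $n^{-3d-4}$ and $m_b(D)$ by at most $n^{-2d-4}$. Thus, for every patch,

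$$
\Big|\int_DE*K_b\Big|\lesssim\sigma\sqrt{m_b(D)|D|}+n^{-d-2}.\tag{5}
$$

Next, for $0<\lambda<1$, define

$$
b_\lambda(e)=\min\{e^{1/s},(\lambda/e)^{1/(s+1)}\},\qquad I_\lambda(e)=\lambda^2e^{\beta-2}b_\lambda(e).
$$

Because $\log I_\lambda$ is concave in $\log e$, its minimum over an interval is attained at an endpoint. Direct substitution gives

$$
I_\lambda(\lambda^{1/2})=\lambda^{1/\theta_0},\qquad
I_\lambda(\lambda^{1/3})=\lambda^{1/\theta_2},\qquad
I_\lambda(\lambda^{1/(s+2)})=\lambda^{1/\theta_1}.\tag{6}
$$

### D.2 Two-sided non-adherence

Let $\lambda=C_1\sigma^{2\theta_{\rm ts}}$ for a large constant $C_1$. We claim that no point $x$ satisfies

$$
\Phi(x)\tilde\Phi(x)\le0,\qquad |f(x)|\le|g(x)|,\qquad f(x)^2|g(x)|\ge\lambda.
$$

Given the claim, every misassigned point with $|f|\le|g|$ has $|\Phi|\le\min\{|f|,\lambda/|f|\}$. By (F2) and a dyadic sum over $|f|$, these points contribute $O(\lambda\log n)$. The case $|g|\le|f|$ is symmetric, so the claim proves the two-sided bound.

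Suppose such an $x$ exists. Put $e=\min\{|f(x)|,\lambda^{1/3}\}$. Then $e\in[\lambda^{1/2},\lambda^{1/3}]$ and $|g(x)|\ge\lambda/e^2\ge e$.

Let $M$ be the largest of $|f|,|g|,|\tilde f|,|\tilde g|$ at $x$. We choose a large constant $\Gamma$, then a small constant $\varepsilon$, and set $h=(\varepsilon e)^{1/s}$. Note that $e/h\to0$. We will find $\Theta\ge M$ and a connected patch $D$ such that

$$
\begin{gathered}
|E|\gtrsim e\Theta\quad\text{and}\quad|f|,|g|,|\tilde f|,|\tilde g|\lesssim\Theta\quad\text{on }D,\\
m_b(D)\lesssim\frac{|D|}{bh^{d-1}}\quad\text{for }b=\min\{h,(h^s\Theta)^{1/(s+1)}\},
\end{gathered}\tag{7}
$$

with constants independent of $\varepsilon$ and $C_1$.

**Case 1: $M>\Gamma h$.** We show that some $x'\in B=B(x,h)$ has $|E(x')|\gtrsim eM$. If $|g(x)|\ge M/\Gamma$, take $x'=x$, since $|E(x)|\ge|\Phi(x)|$.

Otherwise a fitted function attains $M$, say $|\tilde g(x)|=M$. Then $|\tilde g|\ge M/2$ on $B$, and $\sup_B|\tilde f|\gtrsim h$ by (F2). Also,

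$$
\sup_B|fg|\lesssim|\Phi(x)|+h(|g(x)|+h)\lesssim|E(x)|+hM/\Gamma.
$$

Hence $hM\lesssim\sup_B|E|+hM/\Gamma$. For large $\Gamma$, this gives $\sup_B|E|\gtrsim hM\ge eM$.

Take $\Theta=M$, and let $D$ be a cube around $x'$ whose side is a small multiple of $eM$. The first line of (7) follows from Lipschitz continuity. The second holds because $b=h$.

**Case 2: $M\le\Gamma h$.** All four functions have gradients of norm at least $c_0/2$ at $x$. Four sufficiently thin slabs cannot cover the unit sphere, so along some direction all four derivatives are bounded away from zero. Use orthonormal coordinates $(z,y)$ centered at $x$, with $z$ in that direction.

By the implicit function theorem, the zero sets of $f,g,\tilde f,\tilde g$ over $Q=\{\|y\|_\infty\le h\}$ are locally the graphs of functions $\phi_1,\phi_2,\tilde\phi_1,\tilde\phi_2$. These have size $O(h)$ and bounded $s$-norm. For $y\in Q$ and $|z|$ below a fixed constant,

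$$
\Phi=w\,(z-\phi_1)(z-\phi_2),\qquad \tilde\Phi=\tilde w\,(z-\tilde\phi_1)(z-\tilde\phi_2),
$$

where $w$ and $\tilde w$ each have constant sign and magnitude $\asymp1$.

Let $P_i,\tilde P_j$ be the Taylor polynomials of these graphs at zero. Their errors on $Q$ are $O(\varepsilon e)$. Set $d_{ij}=\sup_Q|P_i-\tilde P_j|$ and $\Theta=\max\{M,\max_{ij}d_{ij}\}$. Any two of the polynomials differ by at most $2\Theta$. We take

$$
D=\{y\in Q',\ |z-P(y)|\le\varepsilon e\}
$$

for a polynomial $P$ and a subcube $Q'\subset Q$ of side $\gtrsim h$. Any such set satisfies the second line of (7). There are two possibilities.

*The signs of $w$ and $\tilde w$ differ.* Take $P=P_1+4\Theta$ and $Q'=Q$. On $D$, all four functions have magnitude $\asymp\Theta$ and the two products have opposite signs. So $|E|\gtrsim\Theta^2\ge e\Theta$.

*The signs agree.* Then $\phi_1\phi_2\tilde\phi_1\tilde\phi_2\le0$ at $y=0$. Under either pairing of true with fitted graphs, some pair has $\phi_i(0)\tilde\phi_j(0)\le0$, and hence $d_{ij}\ge|\phi_i(0)|\gtrsim e$. Zero also lies in the convex hull of the four values, so $M\lesssim\max d_{ij}$.

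Relabel so that $d_{12}$ is largest. Then $d_{12}\gtrsim\Theta$, and one of $d_{11},d_{22}$ is $\gtrsim e$. Take $P=P_1$ in the first case and $P=\tilde P_2$ in the second. By (F3), there is a subcube $Q'$ on which the distances from $P$ to the two polynomials of the other model are $\gtrsim e$ and $\gtrsim\Theta$.

On $D$, one product is then $O(\varepsilon e\Theta)$, while the other has magnitude $\gtrsim e\Theta$. All four functions are $O(\Theta)$. This proves (7) for small $\varepsilon$.

**The contradiction.** By (F5) and (7), $|E*K_b-E|\lesssim(\Theta+b)b^s\lesssim\varepsilon e\Theta$ on $D$. Since $E$ has constant sign on $D$, taking $\varepsilon$ small and applying (5) gives

$$
e\Theta|D|\lesssim\sigma|D|(bh^{d-1})^{-1/2}+n^{-d-2}.
$$

In both cases the left side is $\gtrsim n^{-d-1}$, so the last term is negligible. Since $e\Theta\ge\lambda/e$, we obtain $I_\lambda(e)\lesssim\sigma^2$, with a constant independent of $C_1$. But (6) gives $I_\lambda(e)\ge C_1\sigma^2$ on $[\lambda^{1/2},\lambda^{1/3}]$. This is a contradiction for large $C_1$. ∎

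### D.3 One-sided non-adherence

Here $f,\tilde f\ge0$. Let $\lambda=\sigma^{2\theta_{\rm os}}$ and $u_0=\lambda^{1/(s+2)}$. By (6),

$$
I_\lambda(u)\ge\sigma^2\ \text{ on }[\lambda^{1/2},u_0],\qquad \sigma\le\lambda,\qquad \sigma u_0^{(1-\beta)/2}\le\lambda.\tag{8}
$$

**Step 1: the fit is accurate near the true boundary.** We show that

$$
\int f|g|\,\mathbf 1\{g\tilde g\le0,\ |g|\le u_0\}\lesssim\lambda\log n.\tag{9}
$$

The region $|g|\le\lambda^{1/2}$ contributes $O(\lambda)$. By symmetry, it suffices to treat $g>0$. For $u=2^{-j}u_0>\lambda^{1/2}$ with $j\ge0$, let

$$
S_u=\{0<g\le u_0,\ \tilde g\le0,\ u/2<\min(u_0,g-\tilde g)\le u\}.
$$

On $S_u$ we have $g\le u$, and also $|\tilde g|\le u$ if $u<u_0$.

At $x\in S_u$, one of $g$ and $-\tilde g$ is at least $u/4$. If the other is not, move a small multiple of $u$ along its gradient. By (F2), $B(x,u)$ thus contains a ball of radius $\gtrsim u$ on which $g\ge3cu$ and $\tilde g\le-3cu$, for a constant $c>0$. Let $V$ be the union of these balls. By (F4) with $w=u$,

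$$
\int_{S_u}fg\lesssim u\int_Vf+u^{s+2}\le u\int_Vf+\lambda.\tag{10}
$$

Let $h=(\varepsilon u)^{1/s}$ for a small constant $\varepsilon$. The set $V$ meets $O(h^{1-d})$ grid cubes of side $h$. In each, the Taylor polynomials of $g$ and $\tilde g$ are accurate to within $cu$. At most four inequalities on them define a patch $D$ that contains that part of $V$ and on which

$$
cu\le g\lesssim u,\qquad\tilde g\le-cu,\qquad |\tilde g|\lesssim u\ \text{ if }u<u_0.
$$

In particular, $E\ge cu(f+\tilde f)$ on $D$, and $|D|\lesssim uh^{d-1}$. Choose the bandwidth as follows.

- If $u<u_0$, take $b=\min\{h,(\lambda/u)^{1/(s+1)}\}$, so $b\gtrsim u$. By (F5), the smoothing error on $D$ is $O(\varepsilon u(f+\tilde f)+\lambda/u)$. By (F2), $m_b(D)\lesssim u/b$.
- If $u=u_0$, take the smallest available bandwidth, $b\asymp1/n$. The smoothing error is $O(n^{-s})=O(\lambda/u)$, and $m_b(D)\lesssim1=u/b_\lambda(u)$.

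In both cases, $E*K_b\ge cuf/2-O(\lambda/u)$ on $D$ and $m_b(D)\lesssim u/b_\lambda(u)$. Applying (5) and summing over cubes gives

$$
u\int_Vf\lesssim\lambda+\frac{\sigma u}{\sqrt{b_\lambda(u)\,u^\beta}}
=\lambda+\frac{\lambda\sigma}{\sqrt{I_\lambda(u)}}\lesssim\lambda,
$$

by (8). Combining this with (10) and summing over $u$ proves (9).

**Step 2: correcting the fit away from the boundary.** For regular $G$ and $u=2^ju_0$ with $j\ge0$, we construct a set satisfying

$$
\{G>u\}\subset U_u(G)\subset\{G>0\}.
$$

For $u\ge1$, take the empty set. Otherwise, use a grid of side $h=(\varepsilon u)^{1/s}$, and call a closed cube *active* if it meets $\{G=0\}$. In an active cube, include $\{P>u/2\}$, where $P$ is a Taylor polynomial with rounded coefficients and $|P-G|<u/2$. Include an inactive cube whenever $G$ is positive on it.

There are $O(u^{-\beta})$ active cubes, each described by $O(\log n)$ bits. Along each of the $O(u^{-\beta})$ grid columns, the sign can change only across an active cube. Hence $U_u(G)$ takes at most $\exp(O(u^{-\beta}\log n))$ values as $G$ varies.

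Let $\tau_{G,u}$ equal one on $U_u(G)$, zero on $U_u(-G)$, and $\mathbf 1\{\tilde g>0\}$ elsewhere. The learner returns the policy in the finite family $\{\tau_{G,u_0}:G\text{ regular}\}$ that maximizes the average of $W\tau(X)$ on the second half of the data.

The candidate $\tau_{g,u_0}$ has regret $O(\lambda\log n)$ by (9). To bound the selection error, condition on the first half and telescope over $u=u_0,2u_0,\dots$. Once $u\ge1$, all policies coincide. Each increment $\tau_{G,u}-\tau_{G,2u}$ is supported on $\{|G|\le2u\}$, which has volume $O(u)$.

By Bernstein's inequality and a union bound, with probability at least $1-1/n$, the estimated value of every increment has error

$$
O\big(\sigma u^{(1-\beta)/2}+\sigma^2u^{-\beta}\big).
$$

By (8), the first term is at most $\lambda$ on $[u_0,1]$. The second is then at most $\lambda^2/u\le\lambda$. Summing over the $O(\log n)$ levels, the selected policy has regret $O(\lambda\log n)$. This completes Proposition 3. ∎
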